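# On Minimal Phase-Type Representations with Real Poles: Feedback Saves a Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many phases are needed to represent a density that nearly vanishes at a positive time. Take a matrix-exponential density with a dominant pole whose positive zeros have smallest multiplicity $2k$, and mix it with weight $\varepsilon$ with any phase-type density. We prove that the minimal order of the mixture is $\Theta(\varepsilon^{-1/(2k)})$. When the poles are real, the minimal acyclic order is $\Theta(\varepsilon^{-1/k})$. Thus cycles reduce the number of phases to its square root, already for three distinct real poles. For any three or more fixed distinct real poles, the laws of order at most $n$ approximate all admissible laws at rate $n^{-2+o(1)}$, while the acyclic rate is $n^{-1}$. We also show that every representation obtained from an inverse eigenvalue problem with eigenvector constraints can be made acyclic at an explicit linear cost. Such formulations can therefore miss the minimal order quadratically.

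## 1 Introduction

A probability density is of *phase type* (PH) if it equals $\alpha e^{tT}(-T)\mathbf 1^\top$, where $\alpha$ is a probability vector and $T$ is the subgenerator of a finite absorbing Markov chain. Its *order* $\operatorname{ord}(f)$ is the least possible size of $T$. Its *triangular order* $\operatorname{tri}(f)$ is the least size of a triangular $T$, that is, of a chain without cycles. O'Cinneide [10] characterized the PH densities. The minimal PH representation problem asks for their orders; see [2, 13].

When the Laplace transform has only real poles, an acyclic representation always exists [11], and much of the literature works with such representations [3, 4, 5, 12]. The triangular order can exceed the order, but we know of no earlier superlinear separation.

Liu, Yao and Zhang [7] allow cycles. For $d$ distinct real poles, they show that a representation with exactly $d$ states exists if and only if a substochastic inverse eigenvalue problem with eigenvector constraints is solvable. They approach that problem by alternating minimization. This leaves open how many states are needed when $d$ do not suffice.

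A basic cause of large order is a near-zero of the density. For the density proportional to $((t-1)^2+\varepsilon)e^{-t}$, the steepest increase inequality, conjectured in [13] and proved by R. Yao [14], gives the lower bound $c\varepsilon^{-1/2}$. The usual construction puts a long chain of equal phases in front of a fixed representation [6, 8], and it uses about $\varepsilon^{-1}$ phases. New proofs of the characterization continue to appear [16, 17], but we know of no construction that closes this gap.

In this paper we show that the lower bound is the truth. Our results are the following.

- Along every segment from a PH density to a density with a dominant pole and a positive zero, we find the growth of the order up to a constant factor. Complex and repeated poles are allowed. For real poles, $\operatorname{tri}\asymp\operatorname{ord}^2$ on every such segment (Theorem 1).
- For fixed distinct real poles, we obtain the corresponding worst-case rates uniformly over all residues, up to a logarithmic factor (Theorem 2).
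- A solution of the eigenvector-constrained problem with $N$ states gives an acyclic representation with at most $d+N\lfloor (d-1)/2\rfloor$ states (Theorem 3).

The construction has three steps. We write $(t-a)^{2k}$ as a sum of nonnegative periodic functions at dyadic frequencies, with very flat zeros. We realize each of them on a cycle whose length is roughly proportional to its frequency. We then cancel all errors exactly, so that none of the complex eigenvalues of the cycles becomes a pole.

The first step is a trigonometric relative of the folding construction of Ben-Tal and Nemirovski [1] and of Yarotsky's sawtooth expansion of $x^2$ [15]. Lemma 2 is a quantitative form of the chain expansion in [6, 8]. Theorem 3 uses the spectral polynomials of He and Zhang [3].

Throughout, vectors are rows, $\mathbf 1$ is the all-ones vector, $D=d/dt$, and $\pi_j(t)=e^{-t}t^j/j!$. An *exponential polynomial* is a finite sum $g(t)=\sum_z p_z(t)e^{zt}$ with nonzero polynomials $p_z$. The numbers $z$ are its *exponents*. Its *degree* is the dimension of $V(g)=\operatorname{span}\{D^jg:j\ge0\}$. A real-valued $g$ is *dominant* if it has a real exponent that exceeds the real parts of all its other exponents. Positive constants $c,C$ may change from line to line, and depend only on data declared fixed. We write $x\asymp y$ for $cy\le x\le Cy$.

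Section 2 formulates the problems and collects preliminaries. Section 3 develops the feedback construction and proves Theorems 1 and 2. Section 4 treats eigenvector constraints, Section 5 gives examples, and Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 Problem Formulation

Let $f_0$ be a probability density on $[0,\infty)$ that is a dominant exponential polynomial with at least one zero in $(0,\infty)$. These zeros are finite in number and have even multiplicities. Let $f_1$ be any PH density, and put
$$f_\varepsilon=(1-\varepsilon)f_0+\varepsilon f_1. \tag{1}$$

**Problem 1:** *How fast do $\operatorname{ord}(f_\varepsilon)$ and $\operatorname{tri}(f_\varepsilon)$ grow as $\varepsilon\downarrow0$?*

Next fix $0<\mu_1<\dots<\mu_d$ with $d\ge3$, and put
$$f_\beta(t)=\sum_{i=1}^d\beta_i\mu_ie^{-\mu_it},\qquad \mathcal B=\{\beta:\ \beta\mathbf 1^\top=1,\ f_\beta\ge0\text{ on }[0,\infty)\}.$$
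The set $\mathcal B$ is compact, since it is closed and each of its densities has $L^1$ norm one. Define
$$e_n=\sup_{\beta\in\mathcal B}\ \inf\{\|\beta-\beta'\|:\ \beta'\in\mathcal B,\ \operatorname{ord}(f_{\beta'})\le n\},$$
and define $e_n^{\rm tri}$ in the same way with $\operatorname{tri}$ in place of $\operatorname{ord}$.

**Problem 2:** *How fast do $e_n$ and $e_n^{\rm tri}$ tend to zero?*

Finally, consider a $d\times N$ matrix $P$ and an $N\times N$ subgenerator $T$ with
$$(\mathbf P_N):\qquad PT=-\operatorname{diag}(\mu)P,\qquad P\mathbf 1^\top=\mathbf 1^\top,\qquad \beta P\ge\mathbf 0.$$
Then $(\beta P,T)$ represents $f_\beta$. For $N=d$ this is the continuous-time form of the problem in [7]. For $N>d$ it is the invariant polytope method [11].

**Problem 3:** *Is the least $N$ for which $(\mathbf P_N)$ is solvable comparable to $\operatorname{ord}(f_\beta)$?*

**Remark 1.** The paper [7] works in discrete time. Put $\lambda_i=1-\delta\mu_i$, $A=I+\delta T$ and $s=(1-z)/(\delta z)$. Then
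$$z\alpha(I-zA)^{-1}(I-A)\mathbf 1^\top=\alpha(sI-T)^{-1}(-T)\mathbf 1^\top,\qquad \frac{(1-\lambda_i)z}{1-\lambda_iz}=\frac{\mu_i}{s+\mu_i}.$$
If $A$ is substochastic then $T$ is a subgenerator, and the converse holds for small $\delta$. Hence, for each PH density $f_\beta$ and all sufficiently small $\delta$, the discrete law with data $(\lambda,\beta)$ has the same order and triangular order as $f_\beta$. $\Box$

It is convenient to drop normalization. Let $\mathcal P_n$ be the set of functions $\alpha e^{tT}b^\top$ on $[0,\infty)$, where $\alpha,b\ge\mathbf 0$ and $T$ has size at most $n$ and nonnegative off-diagonal entries. Let $\mathcal A_n$ be the subset with $T$ triangular.

**Remark 2.** A probability density in $\mathcal P_n$ has order at most $n$, and one in $\mathcal A_n$ has triangular order at most $n$. To see this standard fact, delete the states that lie on no path from the support of $\alpha$ to the support of $b$. Then $v^\top=\int_0^\infty e^{tT}b^\top dt$ is finite and positive, and $Tv^\top=-b^\top$. Conjugation by $\operatorname{diag}(v)$ gives a PH representation. $\Box$

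We use three published results.

**(O)** (O'Cinneide [10, 11]) Every PH density is dominant and positive on $(0,\infty)$. Conversely, a dominant exponential polynomial that is positive on $(0,\infty)$ lies in some $\mathcal P_n$. It lies in some $\mathcal A_n$ if its exponents are real.

**(Y)** (Yao [14]) If $f$ is a PH density of order $n$, then $f(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$.

**(N)** (Newman [9]) If $g=\sum_i a_ie^{-\nu_it}$ with distinct $\nu_i>0$, then $\sup_{t\ge0}|g'|\le11(\sum_i\nu_i)\sup_{t\ge0}|g|$. By taking limits, this also holds for repeated exponents counted with multiplicity.

To handle functions of either sign, let
$$\mathcal S_n=\{X:\ 1+X\in\mathcal P_n\text{ and }1-X\in\mathcal P_n\}.$$
Thus $X\in A\mathcal S_n$ means that $A\pm X\in\mathcal P_n$. The following rules are used throughout.

**(R1)** We have $\mathcal P_m+\mathcal P_n\subset\mathcal P_{m+n}$ and $\mathcal P_m\mathcal P_n\subset\mathcal P_{mn}$, by direct and Kronecker sums. The set $\mathcal P_n$ is preserved by multiplication by $ae^{bt}$ with $a\ge0$, and by substitutions $t\mapsto at+b$ with $a>0$, $b\ge0$. The same holds for $\mathcal A_n$.

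**(R2)** If $R>0$, $g(0)\ge0$ and $\tilde g=(1+D/R)g\in\mathcal P_n$, then $g\in\mathcal P_{n+1}$, and likewise for $\mathcal A_n$. Indeed,
$$g(t)=g(0)e^{-Rt}+\int_0^tRe^{-Rs}\tilde g(t-s)\,ds,$$
so one new initial state suffices. For example, $1-\sum_{j<K}\pi_j(Rt)\in\mathcal A_{K+1}$.

**(R3)** We have $A\mathcal S_m+B\mathcal S_n\subset(A+B)\mathcal S_{m+n}$, and $A\mathcal S_n\subset B\mathcal S_{n+1}$ for $A\le B$. Also $\mathcal S_m\mathcal S_n\subset\mathcal S_{2mn}$, because
$$2(1\pm XY)=(1+X)(1\pm Y)+(1-X)(1\mp Y).$$
By (O), a fixed real exponential polynomial that tends to zero lies in $C\mathcal S_C$.

**(R4)** Fix $r$ and $A$. If $0<\eta\le1$, $X_i\in A\mathcal S_{n_i}$ and $X_i+\eta\in\mathcal P_{n_i}$ for $1\le i\le r$, then
$$X_1\cdots X_r+C\eta\in\mathcal P_{Cn_1\cdots n_r}.$$
This holds because $\prod(X_i+\eta)\in\mathcal P_{n_1\cdots n_r}$, while (R3) gives $\prod(X_i+\eta)-\prod X_i\in C\eta\,\mathcal S_{Cn_1\cdots n_r}$.

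## 3 Feedback Approach

We begin with the lower bounds.

**Lemma 1.** *Fix $f_0$ and a zero $a>0$ of multiplicity $2k$. For small $\varepsilon$, every PH density $f$ with $|f-f_0|\le\varepsilon$ on $[a,a+1]$ satisfies*
$$\operatorname{ord}(f)\ge c\varepsilon^{-1/(2k)},\qquad \operatorname{tri}(f)\ge c\varepsilon^{-1/k}.$$

*Proof:* Write $f_0(a+x)\sim\kappa x^{2k}$, and take $s=(B\varepsilon)^{1/(2k)}$ with $B$ a large constant. For $j=1,2,3$, the value $f(a+js)$ is within one percent of $\kappa(js)^{2k}$. If $f$ has order $n$, then (Y) gives
$$2\le\frac{f(a+2s)}{f(a+s)}\le e^{ns/a},$$
which is the first bound.

Now let $f\in\mathcal A_n$. Summing over paths writes $f$ as a nonnegative combination of convolutions of $j\le n$ exponentials. Such a convolution is $t^{j-1}$ times an integral of exponentials in $t$ over a simplex. Hence $f(t)/t^{n-1}$ is a sum of log-convex functions, and is log-convex. Therefore
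$$\frac65\le\frac{f(a+2s)^2}{f(a+s)f(a+3s)}\le\left(\frac{(a+2s)^2}{(a+s)(a+3s)}\right)^{n-1}\le e^{ns^2/a^2},$$
which is the second bound. $\Box$

The next lemma shows that flat zeros need few phases.

**Lemma 2.** *Fix an integer $q\ge1$ and dominant exponential polynomials $g,w$. Suppose that $g\ge0$ and $w>0$ on $(0,\infty)$, and that each positive zero of $g$ has multiplicity at least $2q$. Then*
$$g+\eta w\in\mathcal P_{C\eta^{-1/q}}\qquad(0<\eta\le1).$$
*If all exponents are real, $\mathcal P$ may be replaced by $\mathcal A$.*

*Proof:* Fix an integer $\tau\ge1$ beyond all zeros of $g$, and let $R$ be a large integer. For $v\in\{g,w\}$ and $0\le j\le R\tau$, put $c_j(v)=((1+D/R)^jv)(0)$ and $s=j/R$.

First consider small $s$. Let $v^{(p)}(0)>0$ be the first nonzero derivative at zero, and choose $B$ with $|v^{(l)}(0)|\le B^{l+1}$ for all $l$. Since $\binom jl\le\binom jpj^{l-p}$ for $l\ge p$,
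$$c_j(v)\ge\binom jpR^{-p}\Big(v^{(p)}(0)-\sum_{l>p}B^{l+1}s^{l-p}\Big)\ge0$$
whenever $s\le s_0$, where $s_0>0$ is a constant.

Next let $s_0\le s\le\tau$. On the finite-dimensional space $V(v)$,
$$(1+D/R)^j=e^{sD}\exp\Big(-\frac{sD^2}{2R}+\frac{sD^3}{3R^2}-\cdots\Big).$$
In the last factor, the coefficient of $R^{-i}$ has degree at most $2i$ in $D$. The hypothesis on the zeros gives $|g^{(l)}|\le Cg^{1-l/(2q)}$ on $[s_0,\tau]$ for $l<2q$. By Young's inequality,
$$c_j(g)\ge g(s)-C\sum_{i=1}^{q-1}R^{-i}g(s)^{1-i/q}-CR^{-q}\ge-C'R^{-q}.$$
Also $c_j(w)\ge c$ in this range. So $c_j(g+\eta w)\ge0$ for all $j\le R\tau$ once $R\ge C\eta^{-1/q}$.

Finally, $(1+D/R)^{R\tau}v\to v(\tau+\cdot)$ in $V(v)$ as $R\to\infty$. Every element of $V(v)$ is $O(v(\tau+\cdot))$ on $[0,\infty)$, so the real elements near $v(\tau+\cdot)$ are positive and dominant. Apply (O) to the vertices of a small simplex around this point. By (R1), a neighborhood of the point lies in a single $\mathcal P_C$, and in $\mathcal A_C$ if the exponents are real. Now apply (R2) $R\tau$ times. $\Box$

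We turn to cycles. The *$\ell$-cycle with rate $\rho$* has states $\theta+(2\pi/\ell)\mathbb Z$ modulo $2\pi$. It starts at $\theta$ and moves one step forward at rate $\rho$. The function $e^{imx}$ is an eigenfunction of its generator, with eigenvalue $\rho(e^{2\pi im/\ell}-1)$.

**Lemma 3.** *For real $\omega$, $\kappa\ge1/2$ and complex $|b|\le1$,*
$$\operatorname{Re}\big(be^{(i\omega-\kappa)t}\big)\in\mathcal S_{C(1+|\omega|)}.$$

*Proof:* By conjugation we may assume $\omega\ge0$. Choose $4\le\ell\le C(1+\omega)$ with $\omega\tan(\pi/\ell)\le1/2$, and take $\theta=0$ and $\rho=\omega/\sin(2\pi/\ell)$. The eigenvalue of $e^{ix}$ is $i\omega-\omega\tan(\pi/\ell)$. Adding jumps to a uniformly random state at rate $\kappa-\omega\tan(\pi/\ell)$ changes it to $i\omega-\kappa$. Use the nonnegative output vectors $1\pm\operatorname{Re}(be^{ix})$. $\Box$

The following lemma is the main tool. Its cost is linear in the frequency and is only a small power of the margin.

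**Lemma 4.** *Fix a real $2\pi$-periodic trigonometric polynomial $\varphi$ that is positive outside $2\pi\mathbb Z$ and has a zero of multiplicity exactly $2q$ at $0$. For $\omega\ge1$, real $\theta$ and $0<\eta\le1$,*
$$e^{-t}\varphi(\omega t+\theta)+\eta\in\mathcal P_{C\omega\eta^{-2/q}}.$$

*Proof:* Put
$$K=\lceil C_1\log(2/\eta)\rceil,\quad \ell=\lceil C_2\omega K\eta^{-1/q}\rceil,\quad \sigma=2\pi/\ell,\quad \gamma=\omega/\ell,\quad b=K\gamma,$$
where $C_1,C_2$ are large constants. Thus $b\le\eta^{1/q}/C_2$ and $\sigma\le2\pi b\le\sqrt b$.

Let $L$ be the generator of the $\ell$-cycle with rate $\omega/\sigma$. On trigonometric polynomials it acts by $L\psi(x)=\omega(\psi(x+\sigma)-\psi(x))/\sigma$. It commutes with $\Delta=\omega\,d/dx-L$, and Taylor's formula gives
$$\Delta\psi(x)=-2\pi\gamma\int_0^1(1-v)\psi''(x+v\sigma)\,dv. \tag{2}$$
Put $\psi_j=(1+\Delta)^j\varphi$. Since $\varphi(\omega t+\theta)=(e^{tL}e^{t\Delta}\varphi)(\theta)$, we have the exact identity
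$$e^{-t}\varphi(\omega t+\theta)=\sum_{j\ge0}2^{-j}\pi_j(2t)\,(e^{tL}\psi_j)(\theta). \tag{3}$$

*The terms with $j<K$.* Let $|x|\le\pi$. By (2),
$$|\Delta^i\varphi(x)|\le C\gamma^i(|x|+\sigma)^{2q-2i}\quad(i\le q),\qquad |\Delta^i\varphi(x)|\le C(C\gamma)^i\quad(\text{all }i).$$
The binomial theorem gives, for $j<K$,
$$\psi_j(x)\ge c|x|^{2q}-C\sum_{i=1}^qb^i\big(|x|+\sqrt b\big)^{2q-2i}.$$
The right side is nonnegative when $|x|$ exceeds a large constant times $\sqrt b$, and is at least $-Cb^q$ otherwise. Hence $\psi_j\ge-\eta/2$ when $C_2$ is large.

Run the cycle together with an independent clock that passes through the stages $0,\dots,K-1$ at rate $2$ and is then killed. Give the state $(j,x)$ the output $2^{-j}\psi_j(x)+\eta/2\ge0$. Add the function $\frac\eta2\big(1-\sum_{j<K}\pi_j(2t)\big)$. This shows that $\eta/2$ plus the first $K$ terms of (3) lies in $\mathcal P_{K\ell+K+1}$.

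*The terms with $j\ge K$.* Write $\varphi=\sum_m\varphi_me^{imx}$. Let $\zeta_m$ and $\xi_m$ be the eigenvalues of $L$ and $\Delta$ on $e^{imx}$. By (2), $|\xi_m|\le1/2$ for the finitely many $m$ that occur. The tail of (3) equals
$$\sum_m\varphi_me^{im\theta}e^{\zeta_mt}y_m(t),\qquad y_m(t)=e^{-2t}\sum_{j\ge K}\frac{((1+\xi_m)t)^j}{j!}.$$
The real and imaginary parts of $e^{\zeta_mt}$ lie in $\mathcal S_\ell$, by the same cycle. Moreover, $(1+D/2)^jy_m$ vanishes at zero for $j<K$, and
$$(1+D/2)^Ky_m=\Big(\frac{1+\xi_m}2\Big)^Ke^{(\xi_m-1)t}.$$
By Lemma 3 and (R2), the real and imaginary parts of $y_m$ lie in $(3/4)^K\mathcal S_{K+C}$. By (R3), the tail lies in $C(3/4)^K\mathcal S_{CK\ell}$. So $\eta/2$ plus the tail lies in $\mathcal P_{CK\ell}$ when $C_1$ is large.

Adding the two parts proves the lemma, because $K\ell\le C\omega\eta^{-2/q}$. $\Box$

We now decompose a zero of low multiplicity into flat ones.

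**Proposition 1.** *Fix $a>0$ and integers $q>k\ge1$. There are functions $X_j,Z_j\in C\mathcal S_{C2^j}$, $j\ge0$, such that for every $J\ge0$,*
$$e^{-t}(t-a)^{2k}=\sum_{j=0}^J4^{-kj}X_j+4^{-kJ}Z_J, \tag{4}$$
*and for every $j\ge0$ and $0<\eta\le1$,*
$$X_j+\eta\in\mathcal P_{C2^j\eta^{-2/q}}. \tag{5}$$

The idea is visible for $k=1$, $q=2$ in the identity
$$x^2=\Big(x^2-4\sin^2\frac x2\Big)+\sum_{j=0}^{J-1}4^{1-j}\sin^4(2^{j-1}x)+4^{1-J}\sin^2(2^{J-1}x).$$
All terms are nonnegative. All but the last have only fourth-order zeros, and the last is uniformly small.

*Proof of Proposition 1:* For $|x|\le\pi$ and $s=\sin^2(x/2)$,
$$x^{2k}=(2\arcsin\sqrt s)^{2k}=\sum_{l\ge k}\gamma_ls^l,\qquad\text{with all }\gamma_l>0.$$
Define the even trigonometric polynomials
$$u(x)=\sum_{l=k}^{q-1}\gamma_l\sin^{2l}(x/2),\qquad \varphi(x)=u(x)-4^{-k}u(2x).$$
The series shows that $u(x)/x^{2k}$ decreases strictly from $1$ on $(0,\pi]$. In particular, $0\le u(x)<x^{2k}$ for all $x\ne0$, and $\varphi>0$ on $(0,\pi/2]$. For $\pi/2\le x\le\pi$,
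$$u(2x)\le u(\pi)<4^ku(\pi/2)\le4^ku(x),$$
so $\varphi>0$ there as well. Near zero, $x^{2k}-u(x)\sim\kappa x^{2q}$ with $\kappa>0$. Hence $\varphi(x)\sim\kappa(4^{q-k}-1)x^{2q}$, and Lemma 4 applies to $\varphi$.

Introduce the peak function
$$\rho_a(t)=1-\big(1-(t/a)e^{1-t/a}\big)^q. \tag{6}$$
Its exponents are real and at most $-1/a$. It vanishes at zero, satisfies $0<\rho_a<1$ on $(0,\infty)\setminus\{a\}$, and has $1-\rho_a\asymp(t-a)^{2q}$ near $a$. With $x=t-a$, put
$$X_0=e^{-t}\big(x^{2k}-\rho_a(t)u(x)\big),\qquad X_j=4^k\rho_a(t)e^{-t}\varphi(2^{j-1}x)\quad(j\ge1),$$
$$Z_j=\rho_a(t)e^{-t}u(2^jx).$$
Then (4) follows by telescoping. Lemma 3 and (R3) give $X_j,Z_j\in C\mathcal S_{C2^j}$.

The function $X_0$ is dominant and nonnegative. Its only positive zero is $a$, with multiplicity at least $2q$. So Lemma 2, with $w=1$, gives (5) for $j=0$. For $j\ge1$, note that $\rho_a\in\mathcal P_C$ by (O), and apply Lemma 4 and (R4) with a small constant multiple of $\eta$. $\Box$

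We can now answer **Problem 1**.

**Theorem 1.** *Fix $f_0,f_1$ as in (1), and let $2k$ be the smallest multiplicity of a positive zero of $f_0$. As $\varepsilon\downarrow0$:*

(i) $\operatorname{ord}(f_\varepsilon)\asymp\varepsilon^{-1/(2k)}$.

(ii) *If $f_0$ and $f_1$ have only real poles, then $\operatorname{tri}(f_\varepsilon)\asymp\varepsilon^{-1/k}\asymp\operatorname{ord}(f_\varepsilon)^2$.*

**Remark 3.** The representations in (i) are exact. The oscillations produced by the cycles cancel identically, although every part of the chain contributes a nonnegative function. Part (i) also shows that the steepest increase bound (Y) gives the order, up to a constant factor, on each of these segments. $\Box$

*Proof of Theorem 1:* Lemma 1 gives both lower bounds. Lemma 2, with $g=f_0$, $w=f_1$ and $q=k$, gives the upper bound in (ii). It remains to prove the upper bound in (i).

Choose $w(t)=t^pe^{-Rt}$ with the integer $p$ and the rate $R$ large. Then $f_1-cw$ is dominant and positive on $(0,\infty)$ for small $c$, so it lies in $\mathcal P_C$. It therefore suffices to prove
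$$f_0+C\varepsilon w\in\mathcal P_{C\varepsilon^{-1/(2k)}}. \tag{7}$$

*Separating the zeros.* Let $a$ range over the positive zeros of $f_0$, with multiplicities $2k_a$. Put $q=6(2\max_a k_a+1)$. By Hermite interpolation, choose a real polynomial $S_a$ that vanishes to order at least two at the other positive zeros and satisfies
$$S_a(t)=\big(f_0(t)/(t-a)^{2k_a}\big)^{1/(2q)}+O\big((t-a)^{2q}\big).$$
The function $r_a=S_a^{2q}(t-a)^{2k_a}/f_0$ extends to a continuous nonnegative function on $(0,\infty)$. It equals $1+O((t-a)^{2q})$ near $a$, and is $O((t-a')^{2q})$ near every other zero $a'$.

We claim that, for a large integer $M$,
$$\sum_a\rho_a^Mr_a<1\quad\text{on }(0,\infty)\text{ away from the zeros of }f_0. \tag{8}$$
Near each zero this follows from $1-\rho_a\asymp(t-a)^{2q}$. It remains true on the same neighborhoods when $M$ increases. Outside those neighborhoods, every $\rho_a$ is at most $1-c$. Moreover, $\rho_a^{M_1}r_a$ is bounded for some $M_1$, since $r_a$ grows at most like a power at zero and exponentially at infinity. So the sum tends to zero uniformly there, which proves (8).

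Put
$$E_a=e^t\rho_a^MS_a^{2q}/w,\qquad F=f_0\Big(1-\sum_a\rho_a^Mr_a\Big).$$
Then
$$f_0=F+w\sum_aE_a\,e^{-t}(t-a)^{2k_a}. \tag{9}$$
By (6), $\rho_a$ has the factor $te^{-t/a}$. For large $M$, therefore, each $E_a$ is an exponential polynomial with negative real exponents, and $F$ is dominant. Fix such an $M$. All of $F$ and the $E_a$ are nonnegative, and their positive zeros have multiplicity at least $2q$. Lemma 2 and (R3) give
$$F+\varepsilon w\in\mathcal P_{C\varepsilon^{-1/q}},\qquad E_a+\eta\in\mathcal P_{C\eta^{-1/q}},\qquad E_a\in C\mathcal S_C. \tag{10}$$

*Realizing one zero.* Fix $a$ and choose $J$ with $4^{-k_aJ}\asymp\varepsilon$. Apply Proposition 1 with $k_a$ in place of $k$, and put
$$\eta_j=2^{-(2k_a+1)(J-j)}\qquad(0\le j\le J).$$
By (5), (10) and (R4), the function $E_aX_j+C\eta_j$ needs at most
$$C2^j\eta_j^{-3/q}\le C2^j2^{(J-j)/2}$$
states. These bounds sum to at most $C2^J$. The constants added to the terms of (4) sum to
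$$C\sum_{j\le J}4^{-k_aj}\eta_j=C4^{-k_aJ}\sum_{j\le J}2^{-(J-j)}\le C\varepsilon.$$
The last term, $4^{-k_aJ}E_aZ_J$, lies in $C\varepsilon\,\mathcal S_{C2^J}$. Hence
$$E_ae^{-t}(t-a)^{2k_a}+C\varepsilon\in\mathcal P_{C2^J},\qquad 2^J\le C\varepsilon^{-1/(2k)}.$$
Multiply by $w\in\mathcal P_{p+1}$, sum over $a$, and add $F+\varepsilon w$. By (9), this proves (7). $\Box$

In **Problem 2** the zeros may collide or escape to infinity, and the leading residue may vanish. We handle collisions by a product estimate. Write $Q(t)=e^{-t}(t-1)^2$.

**Proposition 2.** *Fix $r$. Uniformly in $\alpha_i>0$, $b_i\ge0$ and $0<\eta\le1/2$,*
$$\prod_{i=1}^rQ(\alpha_it+b_i)+\eta\in\mathcal P_n\quad\text{with}\quad n\le C\eta^{-1/2}\log^C(2/\eta).$$

*Proof:* Assume $r\ge1$, and use Proposition 1 with $a=k=1$ and $q=4r$. By (R1), its conclusions survive the substitutions $t\mapsto\alpha_it+b_i$. Expand the first factor to depth $J$. In the term containing $X_{j_1}$, expand the second factor to depth $J-j_1$, and continue. Stop expanding a term once it contains a $Z$. This produces $O((J+1)^r)$ terms of two kinds.

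A term containing a $Z$ has coefficient $4^{-J}$, and its indices sum to $J$. By (R3) it lies in $C4^{-J}\mathcal S_{C2^J}$.

Every other term has the form $4^{-s}\prod_i X_{j_i}(\alpha_it+b_i)$ with $s=\sum j_i\le J$. Apply (5) and (R4) with margin $4^{s-J}$. The term plus $C4^{-J}$ then needs at most $C2^s4^{2r(J-s)/q}=C2^J$ states.

Thus the product plus $C(J+1)^r4^{-J}$ lies in $\mathcal P_{C(J+1)^r2^J}$. Choose the least $J$ for which the added constant is at most $\eta$. $\Box$

We also need two lemmas on real exponents, proved in the Appendix.

**Lemma 5.** *Let $K\ge2$. Suppose that a real exponential polynomial $h$ has degree at most $K$, exponents in $[-K,-1/K]$, and $\sup_{t\ge0}|h|\le1$. Then $h\in2\mathcal S_{K^C}$, with $C$ absolute.*

**Lemma 6.** *Let $0=\nu_1<\dots<\nu_d$. Every function $\sum_i c_ie^{-\nu_it}$ that is nonnegative on $[0,\infty)$ is a sum of at most $d$ products $WG$, where*
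$$W(t)=t^{p}\prod_{i=1}^r\Big(\frac{t-a_i}{1+a_i}\Big)^2,\qquad G(t)=\int_{[0,\nu_d]}e^{-st}\,d\sigma(s).$$
*Here $p\in\{0,1\}$, $p+2r<d$, $a_i\ge0$, and $\sigma$ is a finite positive measure.*

**Theorem 2.** *Fix $0<\mu_1<\dots<\mu_d$ with $d\ge3$. For all large $n$,*
$$\frac c{n^2}\le e_n\le\frac{C(\log n)^C}{n^2},\qquad \frac cn\le e_n^{\rm tri}\le\frac Cn.$$

*Proof:* Some nonzero combination of three of the exponentials has a double zero at $t=1$. By Rolle's theorem it has no further zeros, counting multiplicity. So a multiple of it is $f_\beta$ for some $\beta\in\mathcal B$. Lemma 1 now gives both lower bounds.

For the upper bounds, take any $\beta\in\mathcal B$ and write
$$g(t)=e^{\mu_1t}f_\beta(t)=c_1+\sum_{i\ge2}c_ie^{-\nu_it},\qquad \nu_i=\mu_i-\mu_1.$$
Here $c_1\ge0$ and $|c_i|\le C$. Adding a constant $O(\varepsilon)$ to $g$ and renormalizing changes $\beta$ by $O(\varepsilon)$. All constants below are independent of $\beta$.

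*The acyclic bound.* Fix an integer $m_0\ge2\nu_d/\nu_2$. Apply the operators $1+D/(\nu_2l)$ for $l=N,N-1,\dots,m+1$, where $m\ge m_0$. For $i\ge2$, they multiply $e^{-\nu_it}$ by
$$\prod_{l=m+1}^N\Big(1-\frac{\nu_i}{\nu_2l}\Big)=\Big(\frac mN\Big)^{\nu_i/\nu_2}\big(1+O(1/m)\big)=e^{-\nu_is}+O(1/N),$$
where $s=\nu_2^{-1}\log(N/m)$. The successive transforms of $g+C/N$ are therefore nonnegative at zero. For $C$ large, the transform at $m=m_0$ is a nonnegative combination of $1$, $e^{-\nu_it}$ and $1-e^{-\nu_it}$. By (R2), $g+C/N\in\mathcal A_{N+C}$.

*The bound with cycles.* It suffices to show, for small $\varepsilon$, that
$$g+C\varepsilon\in\mathcal P_n\quad\text{with}\quad n\le\varepsilon^{-1/2}K^C,\qquad K=\lceil C_1\log(1/\varepsilon)\rceil. \tag{11}$$

Write $g=\sum WG$ by Lemma 6. For each term, choose $t_0\in[1,2]$ at distance at least $1/(4d)$ from all its $a_i$. Then $W(t_0)\ge c$ and $G(t_0)\ge cG(0)$. Since $WG\le g\le C$, we get $G(0)\le C$.

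Let $M=\lceil C_2K\rceil$. By Carathéodory's theorem, some positive measure on $[0,\nu_d]$ with at most $M+1$ atoms has the same moments of orders less than $M$ as $\sigma$. Its transform $\tilde G$ lies in $\mathcal P_{M+1}$, and for large $C_2$,
$$|G(t)-\tilde G(t)|\le2G(0)(\nu_dt)^M/M!\le Ce^{-K}\qquad(0\le t\le4K).$$

Put $\chi=\sum_{j<K}\pi_j$. Markov's inequality for a Poisson variable gives
$$\chi(t)\le e^{-t/4}\quad(t\ge4K),\qquad 1-\chi(t)\le e^{\nu_2t}(1+\nu_2)^{-K}\quad(t\ge0).$$
Now write
$$g=c_1(1-\chi)+\sum\chi W\tilde G+E,\qquad E=(1-\chi)(g-c_1)+\chi\Big(g-\sum W\tilde G\Big). \tag{12}$$
Since $W\le(1+t)^d$, the preceding estimates give $\sup|E|\le\varepsilon$ for large $C_1$. The function $E$ has degree $O(K^2)$ and exponents in $[-C,-c]$. By Lemma 5, $E+2\varepsilon\in\mathcal P_{K^C}$. Also $c_1(1-\chi)\in\mathcal P_{K+1}$.

It remains to treat $\chi W\tilde G$. Each quadratic factor of $W$ can be written as
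$$\Big(\frac{t-a_i}{1+a_i}\Big)^2=A_ie^{\alpha_it}Q(\alpha_it+b_i),\qquad 0<A_i\le eK^2,$$
with $\alpha_i=1/\max(K,a_i)$ and $b_i=1-\alpha_ia_i\ge0$. Thus $\chi W\tilde G=YH$, where
$$H=\prod_iQ(\alpha_it+b_i),\qquad Y=t^p\chi\tilde G\prod_iA_ie^{\alpha_it}.$$
By (R1), $Y\in\mathcal P_{K^C}$. For $K\ge8d$, the function $Y$ has degree $O(K^2)$, exponents in $[-C,-7/8]$, and $\sup Y\le K^C$. By Lemma 5, $B-Y\in\mathcal P_{K^C}$ for some $1\le B\le K^C$. Finally,
$$YH+\varepsilon=Y\Big(H+\frac\varepsilon B\Big)+\frac\varepsilon B(B-Y).$$
By Proposition 2, this needs at most $\varepsilon^{-1/2}K^C$ states. Summing in (12) proves (11). $\Box$

## 4 Eigenvector Constraints

He, Zhang and Xue [5] give algorithms that turn a PH generator with real eigenvalues into an acyclic one. The following theorem bounds the size needed, and applies to $(\mathbf P_N)$ for every $N$.

**Theorem 3.** *If $(\mathbf P_N)$ is solvable, then*
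$$\operatorname{tri}(f_\beta)\le d+N\Big\lfloor\frac{d-1}2\Big\rfloor.$$
*In particular, $\operatorname{tri}(f_\beta)\le d(d+1)/2$ when $N=d$. The same bounds hold for the discrete-time problem with distinct eigenvalues in $[0,1)$.*

**Remark 4.** This answers **Problem 3** negatively. Along any segment of Theorem 1 with distinct real poles, every solution of $(\mathbf P_N)$ has $N\ge c\operatorname{ord}(f_\varepsilon)^2$. So adding states to the formulation of [7], even with exact global optimization, cannot approximate the minimal order within a constant factor. $\Box$

*Proof of Theorem 3:* Put $\theta_i=-\mu_i$, $\alpha_0=\beta P$ and $m=d$. Given $\alpha_j\ge\mathbf 0$, define
$$x_{j+1}=\min\Big(\{\theta_m\}\cup\Big\{\frac{(\alpha_jT)(v)}{\alpha_j(v)}:\alpha_j(v)>0\Big\}\Big),\qquad \alpha_{j+1}=\alpha_j(T-x_{j+1}I).$$
Since the off-diagonal entries of $T$ are nonnegative, $\alpha_{j+1}\ge\mathbf 0$. If $x_{j+1}=\theta_m$, decrease $m$ by one, and stop when $m=0$. Otherwise some coordinate has dropped from a positive value to zero, and we *charge* the step to one such coordinate.

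Let $\Pi_j(x)=\prod_{l\le j}(x-x_l)$. For the current value of $m$, we have $\Pi_j(\theta_i)>0$ for $i\le m$ and $\Pi_j(\theta_i)=0$ for $i>m$.

We claim that a sequence $y_j=\sum_ic_i\Pi_j(\theta_i)$ with $p\ge1$ nonzero coefficients has at most $p-1$ sign changes, zeros being ignored. This is clear for $p=1$. In general, let $\theta$ be the largest $\theta_i$ with $c_i\ne0$. The sequence vanishes once $\Pi_j(\theta)=0$. Before that,
$$\frac{y_{j+1}}{\Pi_{j+1}(\theta)}-\frac{y_j}{\Pi_j(\theta)}=\frac{\sum_ic_i(\theta_i-\theta)\Pi_j(\theta_i)}{\Pi_{j+1}(\theta)}.$$
The numerator has $p-1$ nonzero coefficients, and taking differences loses at most one sign change. The claim follows by induction.

The eigenvector constraint shows that $y_j=\alpha_j(v)$ has this form, with $c_i=\beta_iP_{iv}$. Suppose that $v$ is charged $r\ge1$ times. Each charge is a drop of $y_j$ from a positive value to zero while $\Pi_j(\theta)$ stays positive. For small $\delta>0$, the sequence $y_j-\delta\Pi_j(\theta)$ thus has at least $2r-1$ sign changes. So $r$ is bounded, and the procedure stops after some number $J$ of steps.

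At the last index with $\Pi_j(\theta)>0$, only the term belonging to $\theta$ survives. There $y_j$ is nonzero, hence positive. This supplies one more sign change, so $2r\le d-1$. Therefore $J\le d+N\lfloor(d-1)/2\rfloor$.

Since $\alpha_J=\mathbf 0$, telescoping gives, with $b^\top=-T\mathbf 1^\top\ge\mathbf 0^\top$,
$$\alpha_0(sI-T)^{-1}b^\top=\sum_{j=0}^{J-1}\frac{\alpha_jb^\top}{\Pi_{j+1}(s)}.$$
The numerators are nonnegative and every $x_j$ is negative. So this is the transform of a chain of $J$ phases with exits, which is an acyclic representation.

In discrete time, replace $T$ by $A$, $\theta_i$ by $\lambda_i$, $b^\top$ by $(I-A)\mathbf 1^\top$, and $s$ by $1/z$. Then $0\le x_j<1$, and the same formula gives a chain of geometric phases. $\Box$

## 5 Examples

**Example 1.** Let
$$\mu=(1,2,3),\qquad \beta=\frac{(3+3\varepsilon,\,-6,\,4)}{1+3\varepsilon}.$$
Then $f_\beta$ is proportional to $e^{-t}\big((1-2e^{-t})^2+\varepsilon\big)$. Theorem 1 gives
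$$\operatorname{ord}(f_\beta)\asymp\varepsilon^{-1/2},\qquad \operatorname{tri}(f_\beta)\asymp\varepsilon^{-1}.$$
Hence, for every large $n$, some PH law with the three poles $-1,-2,-3$ has order at most $n$ and triangular order at least $cn^2$. By Remark 1, the same separation occurs in discrete time with $\lambda=(1-\delta,1-2\delta,1-3\delta)$ for small $\delta$. These data satisfy the standing assumptions of [7]. $\Box$

**Example 2.** For the density proportional to $\big((t-1)^4(t-2)^6+\varepsilon\big)e^{-t}$, the order is $\Theta(\varepsilon^{-1/4})$ and the triangular order is $\Theta(\varepsilon^{-1/2})$. The zero of lower multiplicity determines both rates. $\Box$

## 6 Concluding Remarks

We have determined the growth of the minimal order as a density approaches a positive zero along a segment. For real poles it is the square root of the acyclic order. The saving comes from cycles whose complex eigenvalues cancel in the transform. By Theorem 3, it is unavailable when the initial vector is confined to the span of the eigenvectors belonging to the poles.

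Some questions remain. Our constants depend on the segment in Theorem 1 and on the poles in Theorem 2. We do not know whether the logarithmic factor in Theorem 2 is necessary. We have also not proved that the gap between order and triangular order is at most quadratic for all laws with real poles.

## Appendix

*Proof of Lemma 5:* Give $V(h)$ the supremum norm on $[0,\infty)$, and put $B=12K^2$. By (N), $\|D\|\le B$ and $\|D-z\|\le B$ for each exponent $z$. We may take $K$ to be an integer. Put
$$\tau=K^{10},\qquad R=\tau B^2,\qquad J=R\tau.$$
Forward translations are contractions, so Taylor's formula gives $\|1+D/R\|\le1+B^2/(2R^2)$. Hence $\|(1+D/R)^j\|\le e^{1/2}<2$ for $j\le J$.

Let $\Phi(z)=(1+z/R)^J$. For $i<K$ and $z\in[-K,-1/K]$, we have $|\Phi^{(i)}(z)|\le\tau^ie^{-\tau/(2K)}$. Newton interpolation of $\Phi$ at the exponents, counted with multiplicity, yields
$$\|\Phi(D)\|\le K(\tau B)^Ke^{-\tau/(2K)}\le(KB)^{-K}.$$

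After the $J$ factors $1+D/R$, apply one factor $1+D/|z|$ for each exponent, again with multiplicity. These at most $K$ factors each have norm at most $KB$, and together they annihilate $h$. Every successive transform of $h$ therefore has norm at most $2$. So every transform of $2\pm h$ is nonnegative at zero, and the last is the constant $2$. By (R2), $2\pm h\in\mathcal P_{J+K+1}$. $\Box$

*Proof of Lemma 6:* We use the classical zero-counting arguments of Descartes and Laguerre. The nonnegative functions in the span form a closed pointed cone of dimension $d$. Each is a sum of at most $d$ extreme elements, so it suffices to factor an extreme element $g$.

Suppose that $g$ has exactly $m$ nonzero coefficients. By Rolle's theorem it has at most $m-1$ real zeros, counted with multiplicity. If it had fewer than $m-1$ in $[0,\infty)$, an independent function $\tilde g$ in the span of the same $m$ exponentials would vanish at them to at least the same orders. Then $|\tilde g|\le Cg$ on $[0,\infty)$, which contradicts extremality. So $g$ has exactly $m-1$ zeros there, and the positive ones have even multiplicity.

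Write $g(t)=\int e^{-st}d\sigma(s)$, where $\sigma$ is a signed measure on $[0,\nu_d]$ with at most $m-1$ sign changes. If $g(a)=0$, then $\Psi(s)=\int_{[0,s]}e^{-av}d\sigma(v)$ vanishes for $s<0$ and for $s\ge\nu_d$. Integration by parts gives
$$\frac{g(t)}{t-a}=\int_0^{\nu_d}e^{-st}e^{as}\Psi(s)\,ds.$$
Because $\Psi$ vanishes at both ends, it has at least one sign change fewer than $\sigma$. After all $m-1$ zeros have been divided out, the remaining measure has constant sign, and this sign is positive since $g\ge0$. Pairing the zeros and rescaling gives the stated form. $\Box$
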